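\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand\egaldef{\stackrel{\mbox{\upshape\tiny def}}{=}}
\newcommand\E{{\mathbb E}}
\newcommand\R{{\mathbb R}}
\newcommand\LL{{\mathcal L}}
\newcommand\M{{\mathcal M}}
\newcommand\Wa{{\mathcal W}_1}
\newcommand\Tr{\mathrm{Tr}}
\newcommand\HS{{\rm HS}}

\begin{document}

\title{Hearing the Alignment in a Feature Learning Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalization of a ridge regression depends on the alignment, that is, on how the signal is distributed over the spectrum of the feature covariance. When the features are learned, this spectrum and its eigenvectors move. We ask whether the learning curve still determines the alignment. The setting is the fast stage of Furtlehner's free dynamics: linear features, isotropic inputs, one output, an optimal ridge readout and a frozen effective coupling. The spectrum is assumed bounded, and the signal is not orthogonal to all the features. We first show that the infinite hierarchy of macroscopic equations is a single Riccati equation driven by the loss. Learning then acts as a rank-one perturbation with an energy-dependent coupling, and exactly one mode leaves the top of the spectrum, at a finite time. Next we prove that any piece of the loss curve determines the whole alignment measure, the noise level and the effective coupling, and we give a reconstruction formula. This holds although all curves agree at late times, to every order in $1/t$, after rescaling and a time shift. When the scalar parameters are known, a curve known to precision $\varepsilon$ on a fixed interval determines the alignment, within a fixed compact class, to Wasserstein distance of order $\log\log(1/\varepsilon)/\log(1/\varepsilon)$. This order is sharp. The fast stage is also shown to describe, on bounded time intervals, small-step gradient descent on large fresh Gaussian batches, with no delocalization assumption on the signal.
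\end{abstract}

\section{Introduction}

The learning curve is usually the first thing recorded about a training run, and often the only thing published. In the kernel regime~\cite{JGH} its content is well understood. Each mode of a fixed kernel relaxes at its own rate, so the loss is the Laplace transform of the spectral measure of the signal. This measure is the alignment of the signal with the features, which also controls the test error of ridge regression~\cite{WuXu,RMR}. Once the features are learned there are no fixed modes, and the process tends to erase the initial alignment by collecting the signal on one direction. In the manner of Kac~\cite{Kac}, we may ask: can one still hear the alignment in the learning curve?

The model of Furtlehner~\cite{Furt} makes this question precise. The last layer solves a ridge regression at each instant, as in variable projection and two-timescale training~\cite{GP,MB,Gal}. Random matrix theory (RMT) then gives autonomous equations for the eigenvalues of the population matrix and the components of the signal. Their macroscopic version in~\cite{Furt} is an infinite hierarchy of moments. It is derived there for a signal spread over many modes, and its decay to zero is considered unphysical. Whether isolated modes appear at the top of the spectrum is left undecided.

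Exact solutions for linear networks are mostly obtained for one neuron or for structured initializations~\cite{Saxe,Kunin,Domine}, while our question requires an arbitrary initial spectrum. Flows with an optimal readout are studied in~\cite{LiHuang,YSL}, and the escape of outliers during training in~\cite{LPB}. Two results are particularly close to ours. Xu, Sagitova, Zdeborov\'a and Krzakala~\cite{Xu} treat an attention-indexed example whose moment hierarchy is linear. They observe that the trajectory of the first moment determines the weights of a finite initial spectrum, and deduce that no exact finite closure exists. Here the hierarchy is nonlinear, the measure is arbitrary, and we also find the best possible resolution. Li and Ruan~\cite{LiRuan} prove that a kernel learning flow contracts the directions carrying Gaussian noise. We use the elementary linear counterpart of that monotonicity.

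On the mathematical physics side we borrow several classical ideas. Constantin, Lax and Majda~\cite{CLM} turned a quadratic equation involving a Hilbert transform into a complex Riccati equation. The use of spectral measures for the Toda lattice is due to Moser~\cite{Moser}. The formula of Section~\ref{sec:rankone} is modelled on the Aronszajn--Krein formula~\cite{SimonTI}. Our stability proof adapts the comparison of Weyl functions at large spectral parameter that underlies the local Borg--Marchenko theorem~\cite{Simon99}. It ends with a passage from moments to Wasserstein distance as in~\cite{KV}.

In Section~\ref{sec:setting} we define the fast stage of learning and relate it to the actual algorithm. Section~\ref{sec:macro} puts the hierarchy in closed form and gives its long time behaviour. Section~\ref{sec:spec} describes the motion of the spectrum in terms of the loss curve, including condensation. The question above is answered in Section~\ref{sec:inverse}, first for an exact curve (Theorem~\ref{th:hear}) and then at finite precision (Theorem~\ref{th:res}). Two longer proofs are placed in the appendices. Throughout, $C$ and $\kappa$ denote positive constants that may change from line to line.

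\section{From feature learning to a flow of spectral measures}\label{sec:setting}

\subsection{The fast stage of learning}

Inputs are standard Gaussian vectors of $\R^D$. A batch consists of an $N\times D$ input matrix $X$ and labels $Xf+\sigma\xi$, where $f$ is the signal and $\xi$ is standard Gaussian. For an $N_f\times D$ feature matrix $F$, the loss after optimizing the last layer is
\[
\hat\LL(F)\egaldef\min_w\Bigl[\frac12|w|^2+\frac{\alpha}{2N}\bigl|Xf+\sigma\xi-XF^\top w\bigr|^2\Bigr].
\]
The algorithm is $F_{n+1}=F_n-\eta\nabla\hat\LL(F_n)$, with a fresh batch at each step. We write $\hat\LL_n$ for the loss recorded at step $n$. The matrix $K\egaldef F^\top F$ has the same nonzero eigenvalues as the population matrix $FF^\top$.

The effective coupling of~\cite{Furt} at initialization is the solution $\Lambda\in(0,\alpha]$ of
\begin{equation}\label{eq:Lambda}
\Phi(\Lambda,K_0)=1,\qquad \Phi(\Lambda,K)\egaldef\frac\Lambda\alpha+\frac1N\Tr\frac{\Lambda K}{1+\Lambda K}.
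\end{equation}
We call \emph{fast stage} the gradient flow, at fixed $\Lambda$, of the asymptotic loss $\LL$:
\begin{equation}\label{eq:fast}
\frac{dF}{d\tau}=Fuu^\top,\qquad u=\Lambda(1+\Lambda K)^{-1}f,\qquad
\LL=\frac12\bigl(\Lambda\sigma^2+f^\top u\bigr).
\end{equation}
In the eigenbasis of $K$ these are the microscopic equations of~\cite[Section 4.1]{Furt}, with $\Lambda$ frozen and without the term of order $1/N$ in the velocity of the eigenvalues. The following statement, proved in Appendix~\ref{app:rmt}, justifies this reduction. It remains valid when the signal sits on an isolated mode.

\begin{proposition}\label{prop:alg}
Fix $A$ and $T$. Let $N\to\infty$ and $\eta\to0$, with $D\le AN$ and $\alpha,\sigma,|f|,\|F_0\|\le A$. Then
\[
\max_{n\eta\le T}\|F_n-F(n\eta)\|_\HS+\int_0^T\bigl|\hat\LL_{\lfloor\tau/\eta\rfloor}-\LL(\tau)\bigr|\,d\tau
=O_{\mathbb P}\bigl(\sqrt\eta+N^{-1/2}\bigr),
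\]
where $\|\cdot\|$ is the operator norm and $\|\cdot\|_\HS$ the Hilbert--Schmidt norm.
\end{proposition}

We now study~\eqref{eq:fast}. In particular, long times always mean that the limit $N\to\infty$ is taken first.

\subsection{The alignment measure}

Let $P=|f|^2>0$ be the power of the signal. We replace $F$ by $\sqrt\Lambda F$ and $f$ by $f/\sqrt P$, and use the time $t=\Lambda^2P\tau$. Then $|f|=1$ and
\begin{equation}\label{eq:flow}
\dot F=Fuu^\top,\qquad \dot K=Kuu^\top+uu^\top K,\qquad u=Yf,\qquad Y\egaldef(1+K)^{-1}.
\end{equation}
The \emph{alignment} $\mu_t$ is the spectral measure of $K_t$ in the vector $f$. In the notation of~\cite{Furt} it is $(\mu^\perp\delta_0+\mu^\parallel(x)dx)/P$, with eigenvalues measured in units of $1/\Lambda$. Its atom at zero is the part of the signal missed by the features. We set
\[
M_k\egaldef\int\frac{d\mu_t(x)}{(1+x)^k},\qquad \ell\egaldef M_1,\qquad a\egaldef M_2=|u|^2,\qquad b\egaldef\ell-a=|Fu|^2 .
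\]
The loss and the asymptotic test error of~\cite{Furt} then read
\begin{equation}\label{eq:curves}
\LL=\frac\Lambda2\bigl[\sigma^2+P\,\ell(\Lambda^2P\tau)\bigr],\qquad
E_{\rm test}=\frac{\rho}{\rho-\mathcal Q}\bigl[\sigma^2+P\,a(\Lambda^2P\tau)\bigr].
\end{equation}
Here $\rho=N/N_f$, and $\mathcal Q$ is a statistic of the bulk of the spectrum, frozen along with $\Lambda$.

To include continuous spectra we allow any initial alignment satisfying
\begin{equation}\tag{H}
\mu_0\ \text{is a compactly supported probability measure on }[0,\infty),\quad\mu_0\ne\delta_0 .
\end{equation}
This is assumed from now on, and $c_+>0$ denotes the top of the support. Such a measure is realized on $L^2(\mu_0)$ by $f=1$ and $F_0=$ multiplication by $\sqrt x$. The vector field in~\eqref{eq:flow} is analytic on bounded operators and $\|\dot F\|\le1$. The solution therefore exists and is real analytic for all $t\in\R$.

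By uniqueness, $K$ moves only on the cyclic subspace generated by $K_0$ and $f$. So $\mu_t$ depends only on $\mu_0$, and we restrict $K$ to that subspace. The same argument run backward from time $t$ shows that $f$ stays cyclic. Hence the support of $\mu_t$ is the spectrum of $K_t$. Finally $\mu_t\ne\delta_0$ at all times, since a state with $Kf=0$ is stationary.

\section{Macroscopic equations in closed form}\label{sec:macro}

\subsection{A Riccati equation driven by the loss}

Let $m_t(z)=\int d\mu_t(x)/(x-z)=f^\top(K-z)^{-1}f$. The resolvent identity gives
\[
W\egaldef f^\top(K-z)^{-1}u=\frac{m-\ell}{1+z},\qquad f^\top(K-z)^{-1}Ku=zW+\ell .
\]
Differentiating the resolvent with~\eqref{eq:flow} yields $\dot m=-2W(zW+\ell)$. Likewise, since $Ku=f-u$,
\begin{equation}\label{eq:Ydot}
\dot Y=-(v\,v'^\top+v'v^\top),\qquad v=(Y-Y^2)f,\qquad v'=Y^2f,
\end{equation}
which we insert in $\dot M_k=\sum_{j<k}(Y^jf)^\top\dot Y\,Y^{k-1-j}f$. This proves the following.

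\begin{theorem}\label{th:ric}
For every $t$ and every $z\ne-1$ outside the support of $\mu_t$,
\begin{equation}\label{eq:ric}
\dot m=-2W(zW+\ell)=-\frac{2\,(m-\ell)(zm+\ell)}{(1+z)^2}.
\end{equation}
For every $k\ge1$,
\begin{equation}\label{eq:hier}
\dot M_k=-2\sum_{j=0}^{k-1}(M_{j+1}-M_{j+2})\,M_{k+1-j}.
\end{equation}
\end{theorem}

Different values of $z$ thus interact only through the loss. For a density, the imaginary part of~\eqref{eq:ric} is a weighted Constantin--Lax--Majda equation with an additional linear term.

After separating the atom at zero, \eqref{eq:hier} is the hierarchy of~\cite[Section 4.3]{Furt}. It is therefore exact even in the presence of a condensate. The correction added in~\cite[Section 4.4]{Furt} corresponds to holding the condensed level fixed. In the unconstrained flow the motion of that level cancels it.

Two features of~\eqref{eq:hier} will matter. With $S\egaldef a-b$,
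\begin{equation}\label{eq:triang}
\dot\ell=-2ab,\qquad \dot M_k=2S\,M_{k+1}+(\text{a polynomial in }M_1,\dots,M_k)\quad(k\ge2).
\end{equation}
In particular $\dot a=2SM_3-2a^2$.

\subsection{The Toda lattice and finite closures}

The coefficient $S$ has a mechanical meaning. Orthonormalize $f,Yf,Y^2f,\dots$ into $e_1=f,e_2,\dots$ In this moving basis $Y$ is a tridiagonal matrix $J$, with diagonal $p_n$ and off-diagonal $q_n>0$. The chain terminates if $\mu_0$ has finite support. We have
\[
\dot J=V+J\Omega-\Omega J,\qquad V_{jn}=e_j^\top\dot Ye_n,\qquad\Omega_{jn}=e_j^\top\dot e_n .
\]
The matrix $\Omega$ is skew-symmetric with zero first column. By~\eqref{eq:Ydot}, $V$ is supported on the first three sites and $V_{31}=Sq_1q_2$.

The conditions $\dot J_{j1}=0$ for $j\ge3$ give $\Omega_{j2}=Sq_2\delta_{j3}$. By induction on $n\ge2$, the conditions $\dot J_{jn}=0$ for $j\ge n+2$ give $\Omega_{j,n+1}=Sq_{n+1}\delta_{j,n+2}$. Hence
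\[
\dot p_n=2S\,(q_n^2-q_{n-1}^2)\quad(n\ge4),\qquad \dot q_n=S\,q_n(p_{n+1}-p_n)\quad(n\ge3).
\]
Beyond its first three sites, the learning process is exactly a Toda lattice with clock $\int S\,dt$.

This suggests that high moments reach the loss only gradually. To quantify this, take two solutions and set
\[
\Delta_k=M_k-\tilde M_k,\qquad\|\Delta\|_r=\sum_{k\ge1}|\Delta_k|\,r^{-k}\qquad(r\ge2).
\]
All moments lie in $[0,1]$, so~\eqref{eq:hier} gives $|\dot\Delta_k|\le6\sum_{j\le k+1}|\Delta_j|$. Since $\sum_{k\ge j-1}r^{-k}\le2r^{1-j}$, Gronwall's lemma yields
\begin{equation}\label{eq:gron}
\|\Delta(t)\|_r\le e^{12r|t-t'|}\,\|\Delta(t')\|_r .
\end{equation}
Each $M_k(t)$ is therefore continuous in $\mu_0$ for the weak topology, uniformly on bounded time intervals. If the first $n$ moments agree initially, then $\|\Delta(0)\|_r\le2r^{-n-1}$. Choosing $r=n/(12t)$ gives
\begin{equation}\label{eq:closure}
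|\ell(t)-\tilde\ell(t)|\le2\Bigl(\frac{12e\,t}{n}\Bigr)^n\qquad(0<t\le n/24).
\end{equation}
Gauss quadrature in the variable $1/(1+x)$ matches $2j-1$ moments with at most $j$ levels. It thus provides finite closures whose error, on bounded time intervals, decays faster than exponentially in $j$.

\subsection{Long time behaviour}\label{sec:long}

From~\eqref{eq:triang},
\[
\ell\dot a-a\dot\ell=-2\ell a\,(a-M_3)-2b\,(\ell M_3-a^2)<0 .
\]
Indeed $a>M_3$ because $\mu_t\ne\delta_0$, and $\ell M_3\ge a^2$ by Cauchy--Schwarz. So $a/\ell$ decreases strictly, and $S=\ell\,(2a/\ell-1)$ vanishes at most once. It also follows that $b\ge\kappa\ell$ for $t\ge0$. Together with $a\ge\ell^2$ this gives $\dot\ell\le-\kappa\ell^3$, hence $\ell\to0$.

Now write $K$ in blocks along $f$ and its orthogonal complement:
\[
K=\begin{pmatrix}\bar c&g^\top\\ g&B\end{pmatrix},\qquad s\egaldef(1+B)^{-1}g,\qquad h\egaldef1/\ell .
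\]
Solving $(1+K)u=f$ gives $u=\ell\,(f-s)$, $h=1+\bar c-g^\top s$ and $a=\ell^2(1+|s|^2)$. From $\dot K=fu^\top+uf^\top-2uu^\top$ and $\dot\ell=-2ab$ we get
\begin{equation}\label{eq:blocks}
\dot B=-2\ell^2ss^\top,\qquad\dot g=-\ell(1-2\ell)\,s,\qquad
\dot h=\frac{2(1+|s|^2)(h-1-|s|^2)}{h^2}.
\end{equation}
The first equation is the counterpart of the monotonicity of~\cite{LiRuan}. It shows that $0\le B_t\le B_0\le c_+$ for $t\ge0$. Once $\ell\le1/4$, the second gives
\[
\frac d{dt}|g|^2\le-\frac{\ell}{1+c_+}\,|g|^2 .
\]
So $|s|\le|g|$ stays bounded, and the third equation gives $\dot h\le C/h$. Hence $\ell\ge\kappa/\sqrt t$ for large $t$, and therefore $|g|=O(e^{-\kappa\sqrt t})$. The third equation now reads $h^2\dot h/(h-1)=2+O(|s|^2)$, which we integrate.

\begin{theorem}\label{th:long}
The ratio $a/\ell$ is strictly decreasing. There are $t_*\in\R$ and $\kappa>0$, depending on $\mu_0$, such that as $t\to\infty$
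\[
\frac{h^2}2+h+\log(h-1)=2(t-t_*)+O(e^{-\kappa\sqrt t}),\qquad a=\ell^2\bigl(1+O(e^{-\kappa\sqrt t})\bigr).
\]
In particular
\begin{equation}\label{eq:asym}
1/\ell=2\sqrt t-1+o(1),\qquad 1/\sqrt a=2\sqrt t-1+o(1).
\end{equation}
\end{theorem}

To all orders in $1/t$, the initial alignment survives only as the time shift $t_*$. All the $M_k\le\ell$ do tend to zero. The next section identifies the mechanism.

\section{Spectral dynamics of the population matrix}\label{sec:spec}

\subsection{Effective rank-one coupling}\label{sec:rankone}

Regard $\ell(t)$ as given, and write~\eqref{eq:ric} as $\dot m=r_2m^2+2r_1m+r_0$, where $r_2=-2z/(1+z)^2$. Its solution is
\[
m_t=\frac{T_{11}m_0+T_{12}}{T_{21}m_0+T_{22}},\qquad
\dot T=\begin{pmatrix}r_1&r_0\\-r_2&-r_1\end{pmatrix}T,\qquad T(0)=1 .
\]
The transfer matrix $T$ has determinant one. It is analytic in $(t,z)$ for $z\ne-1$, and real for real $z$. In the variable $\nu=-1/m$ the equation becomes
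\begin{equation}\label{eq:nu}
\dot\nu=-\frac{2(1+\ell\nu)(z-\ell\nu)}{(1+z)^2}.
\end{equation}

Fix $z>0$ and $t\ge0$, and solve~\eqref{eq:nu} backward from $\nu(t)=0$. The backward velocity is positive at $\nu=0$. It is at most $1/2$, because the two factors in the numerator add up to $1+z$. So the solution reaches time zero with a value in $[0,t/2]$, which we call $\vartheta_t(z)$.

By construction $\vartheta_t=T_{21}/T_{22}$, and its finiteness means that $T_{22}\ne0$. Using $\det T=1$ we find
\[
m_t=\frac{T_{12}}{T_{22}}+\frac{T_{22}^{-2}\,m_0}{1+\vartheta_tm_0},\qquad
\partial_t\vartheta_t=-r_2\,T_{22}^{-2}>0 .
\]
Taking boundary values and locating the poles gives the following.

\begin{theorem}\label{th:rankone}
The function $\vartheta_t(z)$ is determined by the curve $\ell$ on $[0,t]$. It is analytic for $t\ge0$ and $z>0$, and strictly increasing in $t$. For nonreal $z$ near $(0,\infty)$,
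\begin{equation}\label{eq:AK}
m_t=\frac{T_{12}}{T_{22}}+\frac{\Gamma_t\,m_0}{1+\vartheta_tm_0},\qquad
\Gamma_t\egaldef\frac{(1+z)^2}{2z}\,\partial_t\vartheta_t .
\end{equation}
The densities of the absolutely continuous parts satisfy
\[
\mu_t'(x)=\frac{\Gamma_t(x)\,\mu_0'(x)}{|1+\vartheta_t(x)\,m_0(x+i0)|^2}\qquad\text{for almost every }x>0 .
\]
A point $x>0$ outside the support of $\mu_0$ is an atom of $\mu_t$ if and only if $1+\vartheta_t(x)m_0(x)=0$.
\end{theorem}

With constant $\vartheta$ and $\Gamma=1$, the last two formulas would describe the perturbation $K_0+\vartheta ff^\top$. Here the whole learning history is absorbed into the energy dependence of the coupling.

\subsection{Condensation}

Since $B_t\le c_+$, the spectral subspace of $K_t$ above $c_+$ contains no nonzero vector orthogonal to $f$. It therefore has dimension at most one. Moreover
\begin{equation}\label{eq:mono}
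\frac d{dt}FF^\top=2(Fu)(Fu)^\top\ge0,
\end{equation}
so $c_*(t)\egaldef\|K_t\|$ is continuous and nondecreasing. By Section~\ref{sec:long}, $c_*=\bar c+O(|g|)=h-1+O(|g|)$ tends to infinity. Since $\int(x-\bar c)^2d\mu_t=|g|^2$, the mass left in $[0,c_+]$ is $O(|g|^2)$.

Let $t_c$ be the last time at which $c_*=c_+$, and put $\nu_0=-1/m_0$. For $t>t_c$, Theorem~\ref{th:rankone} gives $\vartheta_t(c_*)=\nu_0(c_*)$. Letting $t\downarrow t_c$ we obtain
\begin{equation}\label{eq:tc}
\vartheta_{t_c}(c_+)=\Bigl(\int\frac{d\mu_0(x)}{c_+-x}\Bigr)^{-1}.
\end{equation}

Suppose that near $c_+$ the measure $\mu_0$ has a density asymptotic to a positive multiple of $(c_+-x)^\beta$, with $0<\beta<1$. Then $\nu_0'(z)\sim C(z-c_+)^{\beta-1}$ as $z\downarrow c_+$. Subtracting~\eqref{eq:tc} from $\vartheta_t(c_*)=\nu_0(c_*)$, and using $\partial_t\vartheta>0$, gives $(c_*-c_+)^\beta\sim C(t-t_c)$. By~\eqref{eq:AK}, the mass of the atom is $\Gamma_t/(\nu_0'-\partial_z\vartheta_t)$ evaluated at $c_*$. We have proved:

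\begin{theorem}\label{th:cond}
Equation~\eqref{eq:tc} has a unique solution $t_c\in[0,\infty)$, which is positive exactly when the integral is finite. Up to $t_c$ the alignment has no mass above $c_+$. Afterwards its part above $c_+$ is a single atom $c_*(t)$. As $t\to\infty$,
\[
c_*=2\sqrt t-2+o(1),\qquad\mu_t(\{c_*\})=1-O(e^{-\kappa\sqrt t}).
\]
For an edge exponent $\beta\in(0,1)$ as above, as $t\downarrow t_c$,
\[
c_*-c_+\asymp(t-t_c)^{1/\beta},\qquad\mu_t(\{c_*\})\asymp(t-t_c)^{1/\beta-1}.
\]
\end{theorem}

An isolated mode therefore always appears, and it moves on the fast time scale. The moments decay because the condensate escapes to infinity. For a square-root edge the exponents are those of the Baik--Ben Arous--P\'ech\'e transition~\cite{BBP}, with time in place of the spike strength.

\subsection{Special cases}

\paragraph{Finitely many levels.} Let $\mu_0$ have atoms at $c_1>\dots>c_n>0$, and possibly at $0$. The cyclic subspace contains one direction per level, whatever its degeneracy. Each of these positive levels therefore emits exactly one eigenvalue, with velocity
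\[
\dot c_i=\frac{2c_i\,\mu_t(\{c_i\})}{(1+c_i)^2}>0 .
\]
By Cauchy interlacing, the $i$th eigenvalue of $K_t$ is at most the $(i-1)$th of $B_t$. Since $B_t\le B_0$, that is at most the $(i-1)$th of $K_0$. Hence
\begin{equation}\label{eq:inter}
c_i(0)\le c_i(t)\le c_{i-1}(0),\qquad c_0(0)\egaldef\infty .
\end{equation}
Together with Theorem~\ref{th:cond}, this accounts for the simulations of~\cite{Furt}, in which every level produces a condensate and only the top one keeps its signal.

There is no other constraint on the spectrum: \emph{every spectrum satisfying~\eqref{eq:inter} is reached from $K_0={\rm diag}(c_1,\dots,c_n)$ for some signal at some time.} To see this, let $\delta>0$ be the required increase of the trace. For $w$ in the probability simplex, run the flow on $\R^n$ with $f_i=\sqrt{w_i}$ until the trace has increased by $\delta$. This time is finite and continuous in $w$, since the trace has derivative $2b>0$ and is unbounded. Define $\Psi(w)$ at that time by
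\[
\frac{\det(z-K_t)}{\det(z-K_0)}=1-\delta\sum_i\frac{\Psi_i(w)}{z-c_i(0)} .
\]
For any spectrum satisfying~\eqref{eq:inter} with this trace, the coefficients so defined are nonnegative, add up to one, and determine the spectrum. The inequalities~\eqref{eq:inter} extend to vanishing weights by continuity, so $\Psi$ maps the simplex continuously to itself. If $w_i=0$, then $c_i(0)$ remains an eigenvalue and $\Psi_i=0$. A continuous map sending each face of a simplex into itself is onto, by the usual degree argument. This proves the claim.

\paragraph{The missed signal.} In the same setting let $\pi_t=\mu_t(\{0\})$ and suppose $\pi_0>0$. The residue of~\eqref{eq:ric} at zero gives $\dot\pi=-2\pi(\ell-\pi)$, while $\frac d{dt}\sum_i(c_i+\log c_i)=2(\ell-\pi)$. So $\pi\prod_ic_ie^{c_i}$ is conserved. By~\eqref{eq:inter} and Theorem~\ref{th:cond},
\[
\pi_t\asymp t^{-1/2}e^{-2\sqrt t}\qquad(t\to\infty).
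\]
For one level, this conservation law reduces the dynamics to a single quadrature.

\section{From the learning curve back to the alignment}\label{sec:inverse}

\subsection{Exact reconstruction}

By~\eqref{eq:curves}, an observed loss curve has the form $\lambda_0+\lambda_1\ell(\lambda_2\tau)$, with unknown $\lambda_0$ and unknown $\lambda_1,\lambda_2>0$. Suppose it is known on some interval. By analyticity it is known for all $\tau\ge0$. Its limit is $\lambda_0$, and by~\eqref{eq:asym}
\[
\frac1{\lambda_1\ell(\lambda_2\tau)}=\frac{2\sqrt{\lambda_2\tau}-1}{\lambda_1}+o(1).
\]
This determines $\lambda_1$ and $\lambda_2$, and hence the function $\ell$.

To recover the alignment, fix $z<-1$ and put
\[
\phi(t)=\exp\Bigl(\frac{2z}{1+z}\int_0^tW\Bigr).
\]
Since $m=\ell+(1+z)W$, equation~\eqref{eq:ric} becomes linear:
\begin{equation}\label{eq:weyl}
(1+z)^2\ddot\phi+2(1+z)\,\ell\,\dot\phi+2z\,\dot\ell\,\phi=0 .
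\end{equation}
For $z<-1$ we have $0<W\le a=O(1/t)$. So $\phi\ge1$, and $\phi$ grows at most polynomially. A second solution is
\[
\phi(t)\int_0^t\phi(t')^{-2}\exp\Bigl(\frac2{|1+z|}\int_0^{t'}\ell\Bigr)dt' .
\]
It grows faster than any power, because $\int_0^t\ell\sim\sqrt t$. Polynomial growth therefore singles out $\phi$ up to a constant factor. This determines $m_t$ on $(-\infty,-1)$, and hence $\mu_t$.

An error curve $\lambda_0+\lambda_1a(\lambda_2\tau)$ contains the same information. The second expansion in~\eqref{eq:asym} determines the three constants, and hence $a$. If two solutions share the same $a$, then $\dot\ell=-2a(\ell-a)$ gives
\[
\ell-\tilde\ell=\bigl(\ell(0)-\tilde\ell(0)\bigr)\exp\Bigl(-2\int_0^ta\Bigr).
\]
The exponential is asymptotic to a positive multiple of $t^{-1/2}$, because $a=1/(4t)+O(t^{-3/2})$. But $\ell-\tilde\ell=o(t^{-1/2})$ by~\eqref{eq:asym}. So $\ell=\tilde\ell$, and we have answered our question.

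\begin{theorem}\label{th:hear}
Among alignments satisfying {\rm(H)}, the restriction of $\lambda_0+\lambda_1\ell(\lambda_2\tau)$ to any interval of positive length determines $\lambda_0,\lambda_1,\lambda_2$ and $\mu_t$ for all $t\ge0$. The same holds with $a$ in place of $\ell$. Explicitly, for $z<-1$,
\[
\int\frac{d\mu_t(x)}{x-z}=\ell(t)+\frac{(1+z)^2}{2z}\,\frac{\dot\phi(t)}{\phi(t)},
\]
where $\phi$ is the nonzero solution of~\eqref{eq:weyl} of polynomial growth, unique up to a factor.
\end{theorem}

For the loss in~\eqref{eq:curves} we obtain
\[
\Lambda=\frac{\lambda_2}{2\lambda_1},\qquad P=\frac{2\lambda_1}\Lambda,\qquad\sigma^2=\frac{2\lambda_0}\Lambda .
\]
Given $\alpha$, the loss curve thus determines the test--train error ratio $(\alpha/\Lambda)^2$ of~\cite{Furt}. It also separates the noise $\sigma^2$ from the missed signal $\mu^\perp$, whereas a regression on fixed features sees only their sum. On the other hand, it depends on the multiplicities of the population levels only through $\Lambda$.

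\subsection{Resolution at finite precision}

The preceding argument uses analytic continuation, so it says nothing about robustness. We now take the three constants as known. Fix $R>1$ and a compact interval $I\subset[0,\infty)$ of positive length. Let $\M_R$ be the set of probability measures on $[0,R]$ with mean at least $1/R$. With $\Wa$ the Wasserstein distance, the resolution at precision $\varepsilon$ is
\[
\omega(\varepsilon)\egaldef\sup\Bigl\{\Wa(\mu_0,\tilde\mu_0):\ \mu_0,\tilde\mu_0\in\M_R,\ \int_I|\ell-\tilde\ell|\,dt\le\varepsilon\Bigr\}.
\]
Write $L=\log(1/\varepsilon)$.

A lower bound follows from~\eqref{eq:closure}. Parametrize $x\in[1/R,R]$ by $y\in[-1,1]$ so that $1/(1+x)$ is affine in $y$. With $\mathsf T_j$ the Chebyshev polynomials and $n\ge1$, consider
\[
d\mu^\pm=\bigl(1\pm\mathsf T_{n+1}(y)\bigr)\frac{dy}{\pi\sqrt{1-y^2}} .
\]
These measures belong to $\M_R$ and share $M_1,\dots,M_n$. The function $(1-y^2)\mathsf T_{n+1}(y)$ has Lipschitz constant at most $n+3$ in $y$, and its integral against $\mu^+-\mu^-$ is $1/2$. Hence $\Wa(\mu^+,\mu^-)\ge\kappa/n$. For $n=\lceil2L/\log L\rceil$ and small $\varepsilon$, \eqref{eq:closure} shows that the two curves are within $\varepsilon$ in $L^1(I)$. The matching upper bound is proved in Appendix~\ref{app:res}.

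\begin{theorem}\label{th:res}
There are $\kappa,C>0$, depending only on $R$ and $I$, such that for all small $\varepsilon$
\[
\kappa\,\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\le\omega(\varepsilon)\le C\,\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)} .
\]
Moreover, every pair in the definition of $\omega(\varepsilon)$ satisfies $|M_k(0)-\tilde M_k(0)|\le L^{k/2}\varepsilon^\kappa$ for all $k\ge1$.
\end{theorem}

\subsection{Practical aspects}

Consider one run of the algorithm under the assumptions of Proposition~\ref{prop:alg}, with $\eta\le N^{-\kappa}$. Suppose that $\Lambda$, $P$ and $\sigma$ are known, that $\Lambda$ and $P$ are bounded away from zero, and that $\mu_0\in\M_R$. Let $\hat\mu$ be an element of the compact set $\M_R$ whose loss curve is closest in $L^1([0,T])$ to the recorded losses.

By Proposition~\ref{prop:alg} and the triangle inequality, the curves of $\hat\mu$ and $\mu_0$ differ by $O_{\mathbb P}(\sqrt\eta+N^{-1/2})$. Theorem~\ref{th:res} then gives
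\[
\Wa(\hat\mu,\mu_0)=O_{\mathbb P}\Bigl(\frac{\log\log N}{\log N}\Bigr),
\]
and each fixed moment is recovered at a polynomial rate. Given the three scalars, the recorded losses of a single run thus provide a consistent estimator of the initial alignment.

\section{Discussion}

In the fast stage, the loss is the coefficient of a linear differential equation whose Weyl function is the Stieltjes transform of the alignment. This relation replaces the Laplace transform of the kernel regime. Read forward, it describes learning as an energy-dependent rank-one perturbation. Read backward, it shows that the initial alignment is never lost, although at late times it is stored in terms smaller than any power of $1/t$.

These results have limits. The Riccati equation is self-consistent, and we do not obtain $\ell(t)$ in closed form for a general $\mu_0$. The quantitative bound assumes that the scalar parameters are known, and its sharpness concerns deterministic perturbations of the curve. We say nothing about times of order $N$, on which the bulk and $\Lambda$ move, or about anisotropic inputs and architectural constraints.

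Two questions seem natural next. Is the map $\Psi$ of Section~\ref{sec:spec} injective? The spectra before and after training would then determine the alignment. And with several outputs the alignment becomes a matrix-valued measure: how much of it can a scalar loss reveal?

\appendix

\section{Random matrix estimates and the actual algorithm}\label{app:rmt}

We prove Proposition~\ref{prop:alg} by standard Gaussian calculus. Constants depend only on $A$ and $T$. Put
\[
Z=\frac X{\sqrt N},\qquad\hat y=Zf+\frac{\sigma\xi}{\sqrt N},\qquad G=(\alpha^{-1}+ZKZ^\top)^{-1},\qquad\hat u=Z^\top G\hat y .
\]
Then $\hat\LL=\frac12\hat y^\top G\hat y$ and $\nabla\hat\LL=-F\hat u\hat u^\top$. Let also $Q=Z^\top GZ$ and $\gamma=\frac1N\Tr\,G$.

\paragraph{One batch.} Fix $F$ with $\|F-F_0\|_\HS\le C$, and a unit vector $v$. Since $\|G\|\le\alpha$, the gradients of $v^\top\hat u$, $\hat\LL$ and $\gamma$ with respect to $(X,\xi)$ are bounded by $N^{-1/2}$ times a fixed polynomial in $\|Z\|$ and $|\xi|/\sqrt N$. These two variables have bounded moments of every order, because $D\le AN$. By the Gaussian Poincar\'e inequality the three variances are $O(1/N)$. In particular
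\[
\|{\rm Cov}(\hat u)\|_\HS\le\sqrt D\,\|{\rm Cov}(\hat u)\|=O(N^{-1/2}).
\]

Gaussian integration by parts in the first factor of $Z^\top GZ$ gives
\[
\E Q=\E\bigl[\gamma(1-KQ)\bigr]-\frac1N\E\bigl[KZ^\top G^2Z\bigr].
\]
With $\bar\gamma=\E\gamma$, it follows that $\E Q=\bar\gamma(1+\bar\gamma K)^{-1}+O(N^{-1/2})$ in operator norm. The identity $\gamma/\alpha+\frac1N\Tr\,KQ=1$ then gives $\Phi(\bar\gamma,K)=1+O(N^{-1/2})$.

The trace norm of $K-K_0$ is at most $C\sqrt D$, so the same estimate holds for $\Phi(\bar\gamma,K_0)$. Since $\partial_\Lambda\Phi\ge1/\alpha$, comparison with~\eqref{eq:Lambda} yields $\bar\gamma=\Lambda+O(N^{-1/2})$.

Finally $\E\hat u=(\E Q)f$ and $\E\hat\LL=\frac12(\sigma^2\bar\gamma+f^\top(\E Q)f)$. With $u$ and $\LL$ as in~\eqref{eq:fast}, we conclude that
\begin{equation}\label{eq:onebatch}
\bigl\|\E[F\hat u\hat u^\top]-Fuu^\top\bigr\|_\HS+\E|\hat\LL-\LL(F)|\le CN^{-1/2},\qquad
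\E\|F\hat u\hat u^\top\|_\HS^2\le C .
\end{equation}

\paragraph{The trajectory.} Let $d_n=\|F_n-F(n\eta)\|_\HS$, and let $n_*$ be the first index with $d_n>1$. The field $F\mapsto Fuu^\top$ and the function $\LL$ are bounded and Lipschitz for the Hilbert--Schmidt norm on operator-norm balls. So~\eqref{eq:onebatch} applies, conditionally on the past, at each step $n<n_*$ with $n\eta\le T$.

Such a step is the sum of an Euler step for~\eqref{eq:fast}, a bias $O(\eta N^{-1/2})$, and a martingale increment with second moment $O(\eta^2)$. The flow itself differs from its Euler step by $O(\eta^2)$. Doob's inequality and the discrete Gronwall lemma give
\[
\E\max_{n\eta\le T}d_{n\wedge n_*}^2\le C(\eta+1/N).
\]
Hence $n_*\eta>T$ with probability tending to one, and the bound on $F_n$ follows. The bound on the losses follows by summing the loss estimate in~\eqref{eq:onebatch} over $n<n_*$ and using that $\LL$ is Lipschitz. \qed

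\section{Upper bound on the resolution}\label{app:res}

Let $\mu_0,\tilde\mu_0\in\M_R$ with $\int_I|\Delta_1|\,dt\le\varepsilon$, where $\Delta_k=M_k-\tilde M_k$. Constants depend only on $R$ and $I$, and $\varepsilon$ is small.

\paragraph{A time window.} By Theorem~\ref{th:long}, $S$ does not vanish identically on $I$. The set $\M_R$ is weakly compact, and the moments depend continuously on $\mu_0$ by~\eqref{eq:gron}. So there is $\kappa_0>0$ such that $\max_I|S|\ge3\kappa_0$ throughout $\M_R$. By~\eqref{eq:hier}, $|\dot S|$ is bounded by an absolute constant. Hence $|S|\ge2\kappa_0$ on an interval $[t_1,t_2]\subset I$ of length at least $\kappa$.

For small $\varepsilon$ we also have $\max_I|a-\tilde a|\le\kappa_0$. Otherwise compactness would produce two alignments with the same $\ell$ on $I$ and different $a$, contradicting Theorem~\ref{th:hear}. Therefore
\[
\Sigma\egaldef a+\tilde a-\ell=S+(\tilde a-a)
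\]
has a constant sign $\varsigma$ on $[t_1,t_2]$, and $|\Sigma|\ge\kappa_0$ there.

\paragraph{Comparison of the Riccati equations.} Put $\zeta=1+z$ and
\[
\Xi_t(\zeta)\egaldef m_t-\tilde m_t=\sum_{k\ge1}\Delta_k(t)\,\zeta^{k-1}.
\]
This function is analytic and bounded by $4$ on $|\zeta|\le3/4$. Subtract the two equations~\eqref{eq:ric} and use $W-\tilde W=(\Xi-\Delta_1)/\zeta$. This gives
\[
\dot\Xi=\Theta\,\Xi-(\Theta+2\tilde W)\,\Delta_1,\qquad
\Theta\egaldef-\frac2\zeta\bigl[z(W+\tilde W)+\ell\bigr].
\]
Since $W=a+O(\zeta)$ and $\tilde W=\tilde a+O(\zeta)$, we have $\Theta=2\Sigma/\zeta+O(1)$ uniformly for $0<|\zeta|\le1/2$.

On the disc $|\zeta-\varsigma/L|\le1/(2L)$ we have $|\arg(\varsigma\zeta)|\le\pi/6$ and $|\zeta|\asymp1/L$. So ${\rm Re}\,\Theta\ge\kappa L$ and $|\Theta|\le CL$ on $[t_1,t_2]$. Integrating backward from $t_2$ gives, on this disc,
\[
|\Xi_{t_1}(\zeta)|\le4e^{-\kappa L(t_2-t_1)}+CL\varepsilon\le\varepsilon^{\kappa_1}
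\]
for some $\kappa_1>0$.

\paragraph{Return to time zero.} Apply Hadamard's three circles theorem with centre $\varsigma/L$ and radii $1/(2L)$, $3/\sqrt L$ and $1/2$. The weight of the inner circle is $\log(\sqrt L/6)/\log L\ge1/3$. So $|\Xi_{t_1}|\le4\varepsilon^{\kappa_1/3}$ on $|\zeta|\le2/\sqrt L$. Cauchy's estimates give
\[
|\Delta_k(t_1)|\le4\varepsilon^{\kappa_1/3}\bigl(\sqrt L/2\bigr)^{k-1},\qquad\text{hence}\qquad
\|\Delta(t_1)\|_{\sqrt L}\le\varepsilon^{\kappa_1/3}.
\]
By~\eqref{eq:gron}, going back to time zero costs a factor $e^{C\sqrt L}$. Thus, with $\kappa_2=\kappa_1/4$,
\[
|\Delta_k(0)|\le L^{k/2}\varepsilon^{\kappa_2}\qquad\text{for all }k\ge1,
\]
which is the second claim of Theorem~\ref{th:res}.

\paragraph{From moments to the measure.} On $[0,R]$ the map $x\mapsto1/(1+x)$ is bi-Lipschitz. It therefore suffices to test against $1$-Lipschitz functions of this variable on $[0,1]$ that vanish at $0$. By Jackson's theorem, such a function is uniformly within $C/n$ of a polynomial of degree $n$. That polynomial is bounded by a constant on $[0,1]$, so the absolute values of its coefficients add up to at most $C^n$. Hence
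\[
\Wa(\mu_0,\tilde\mu_0)\le\frac Cn+C^nL^{n/2}\varepsilon^{\kappa_2}.
\]
For $n=\lfloor\kappa_2L/\log L\rfloor$ the second term is $e^{-\kappa_2L/2+o(L)}$, and the first is $O(\log L/L)$. \qed

\end{document}
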